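\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lp}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\T}{^{\intercal}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\aff}{\mathrm{aff}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{The Price of Reducing Ergodic-Risk:\\ A Sixth-Moment Threshold for Input-Dependent Risk Functionals}
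\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ergodic-risk of Talebi and Li is the long-run conditional variance of a risk functional along a controlled system. For linear systems, its optimal trade-off with average cost is understood when the functional is a quadratic form in the state. We let the functional depend on the input as well, and ask how much risk can be removed by spending $\eps$ more than the optimal LQR cost. We answer this over all admissible inputs and for every noise law with a finite fourth moment. Up to $o(\sqrt\eps)$, the answer is the value of a static concave program, and an explicit nonlinear policy with one step of memory attains it. The order of the answer is decided by the \emph{sixth} moment of the noise. If that moment is finite, the reduction is $2\sqrt{\kappa\eps}+o(\sqrt\eps)$ with an explicit $\kappa$. For nondegenerate power tails of index $\alpha\in(4,6)$ it has order $\eps^{(\alpha-4)/(\alpha-2)}$, and for $\alpha=6$ it has order $\sqrt{\eps\log(1/\eps)}$; we find both constants. Affine policies achieve only $O(\sqrt\eps)$, even with unlimited memory. Under Student noise with five degrees of freedom, lowering the risk by $\delta$ therefore costs order $\delta^3$, while affine policies pay at least order $\delta^2$.
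\end{abstract}

\noindent\textbf{Key words.} Ergodic-risk; Linear Quadratic Regulator (LQR); Heavy-tailed Noise; Nonlinear Policies; Constrained Optimal Control

\smallskip
\noindent\textbf{AMS subject classifications.} 93E20, 49N10, 60G70

\section{Introduction}\label{sec:intro}

A regulator that is optimal on average may still handle rare large disturbances poorly. The classical remedies penalize the variance of the accumulated cost \cite{sain} or its exponential \cite{whittle}, and the latter is unavailable under heavy tails. Tsiamis et al.\ \cite{tsiamis20,tsiamis21} constrain instead the one-step conditional variance of the state penalty. This needs only four moments of the noise. The constraint turns out to be a convex quadratic, so an affine policy is optimal among all causal ones. The approach extends to the infinite horizon \cite{zhao} and to penalties on a window of past states \cite{wei}, where the optimal policy is again affine.

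Talebi and Li \cite{talebi24,talebi25} introduced the \emph{ergodic-risk criteria}, which allow the risk functional $g(x,u)=x\T Q^cx+u\T R^cu$ to involve the input. They studied the existence of these criteria under stabilizing affine policies, and posed the problem of minimizing the average cost over admissible inputs subject to a bound on the ergodic-risk. Their synthesis results concern linear policies and $R^c=0$. When $R^c\neq0$ the constraint is quartic and nonconvex in the input, and we know of no result on the optimal value. A related input-dependent criterion, the variance of the discounted return, is treated in \cite{teng}, where stationary points are computed over linear gains. In finite Markov decision processes, memory is known to help under variance criteria \cite{mannor}.

The aircraft simulation in \cite{talebi24} suggests a quantitative question. There, under Student noise with five degrees of freedom, a fraction of a percent of extra cost removes a fifth of the ergodic-risk. \emph{How much ergodic-risk can a small extra cost remove, if every admissible input is allowed?} For affine policies the answer depends on the noise only through its first four moments. We show that the unrestricted answer depends on the tail beyond them, even in its exponent. The results and the plan of the paper are as follows.
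\begin{enumerate}[i)]
\item Reduction to a Static Concave Program (Sections~\ref{sec:setup} and~\ref{sec:main}): We determine the largest reduction $\Delta(\eps)$ available at extra cost $\eps$, up to an error $o(\sqrt\eps)$. The upper bound covers all history-dependent inputs and assumes no ergodicity.
\item A Sixth-Moment Threshold (Section~\ref{sec:main}): We give a necessary and sufficient moment condition for $\Delta(\eps)=O(\sqrt\eps)$, and exact asymptotics for power tails that violate it.
\item The Loss of Affine Policies (Section~\ref{sec:affine}): Let $K$ be the LQR gain. Stationary affine policies attain the optimal coefficient of $\sqrt\eps$ if and only if $R^cK=0$. The faster heavy-tailed rate requires nonlinearity but does not require memory.
\item An Explicit Policy (Section~\ref{sec:algo}): The optimal reduction is attained asymptotically by solving one monotone scalar equation per step. For scalar Gaussian systems with $g$ equal to the stage cost, the best stationary affine policy obtains less than a quarter of this reduction.
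\end{enumerate}
Apart from Proposition~\ref{prop:never}, which holds at every risk level, the results concern small $\eps$. The conditional variance formula for a linear policy comes from \cite{tsiamis20,talebi24}. We also use Poisson's equation \cite{meyn}, backward iteration of random contractions \cite{diaconis}, and the usual polar description of power tails \cite{resnick}. The new step is an expansion of the risk that remains valid for perturbations of the input that are small in mean square but large on rare events.

\section{Problem Setup}\label{sec:setup}

We study the system
\begin{equation}\label{eq:dyn}
X_{t+1}=AX_t+BU_t+\xi_{t+1},\qquad X_t\in\R^n,\quad U_t\in\R^m,
\end{equation}
where the $\xi_t$ are i.i.d.\ copies of a centered vector $\xi$ with covariance $\Xi$, independent of $X_0$. In the notation of \cite{talebi24}, $\xi_t=HW_t$. An input $U=\{U_t\}$ is \emph{admissible} if each $U_t$ is a square-integrable function of $X_0,\dots,X_t$, or equivalently of $X_0,\xi_1,\dots,\xi_t$.

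\textbf{Notation:} We write $|x|_S^2=x\T Sx$ and $\br{x}=1+|x|$, and $\|\cdot\|_j$ is the $\Lp^j$ norm. The noise is extended to an i.i.d.\ sequence indexed by $\mathbb Z$, and $\E_t$ is conditional expectation given $\F_t=\sigma(X_0,\xi_s:s\le t)$. The added variables do not change any conditional law of the controlled process. The symbol $\lesssim$ hides a constant that depends only on the matrices of the problem and the law of $\xi$.

\subsection{Ergodic-risk of an Admissible Input}
Fix $Q^c,R^c\succeq0$ and let $g(x,u)=|x|^2_{Q^c}+|u|^2_{R^c}$. Following \cite{talebi24}, put
\[
C_t=g(X_t,U_t)-\E_{t-1}g(X_t,U_t),\qquad S_T=\sum_{t=1}^TC_t,\qquad N_T=\sum_{t=1}^T\E_{t-1}C_t^2 .
\]
The ergodic-risk criteria are the almost sure limit $\gamma_N^2$ of $N_T/T$, the limit $\gamma_C^2$ of $\E S_T^2/T=\E N_T/T$, and the limit in law $C_\infty$ of $S_T/\sqrt T$. For a general input they need not exist, so we define
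\begin{equation}\label{eq:gamma}
\gamma^2(U)=\min\Big\{\E\big[\limsup_{T\to\infty}N_T/T\big],\ \limsup_{T\to\infty}\E N_T/T\Big\}.
\end{equation}
Either of the constraints $\gamma_N^2\le\bar\beta$ and $\gamma_C^2\le\bar\beta$ implies $\gamma^2(U)\le\bar\beta$. For every policy constructed below, all three criteria exist and $\gamma_N^2=\gamma_C^2=\gamma^2(U)$. Our results therefore hold for either constraint.

\subsection{Risk Reduction under a Cost Budget}
The average cost is
\[
J(U)=\limsup_{T\to\infty}\frac1T\,\E\sum_{t=0}^T\big(|X_t|_Q^2+|U_t|_R^2\big).
\]
Let $J_0$ and $\beta_0$ be the cost and the ergodic-risk of the LQR policy. Our object of study is
\begin{equation}\label{eq:Delta}
\Delta(\eps)=\sup\{\beta_0-\gamma^2(U):\ U\text{ admissible},\ J(U)\le J_0+\eps\}.
\end{equation}
This is the constrained optimal control problem of \cite{talebi24} with the objective and the constraint exchanged; see Remark~\ref{rem:inverse}.

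\section{Optimal Reduction of the Ergodic-risk}\label{sec:main}

The following assumption is in force throughout. It allows singular $\Xi$ and does not require a density.

\begin{assumption}\label{as:basic}
The pair $(A,B)$ is stabilizable, $Q\succ0$, $R\succ0$, and $\E|\xi|^4+\E|X_0|^4<\infty$.
\end{assumption}

Let $P$ be the stabilizing solution of the discrete algebraic Riccati equation, and set
\[
G=R+B\T PB,\quad K=-G^{-1}B\T PA,\quad F=A+BK,\quad M=Q^c+K\T R^cK,\quad L=R^cK .
\]
The matrix $F$ is Schur stable and $J_0=\tr(P\Xi)$. In terms of the deviation $v=u-Kx$, the risk functional is
\[
\Gamma(x,v)\coloneqq g(x,Kx+v)=q(x)+d(x,v),\qquad q(x)=|x|_M^2,\quad d(x,v)=2v\T Lx+|v|_{R^c}^2 .
\]
Under LQR, if the predicted state is $z$ and the noise takes the value $w$, then $C_t$ and its conditional variance are
\begin{align*}
c(z,w)&=q(w)+2z\T Mw-\tr(M\Xi),\\
r(z)&=\E\,c(z,\xi)^2=4z\T M\Xi Mz+4z\T M\,\E[\xi q(\xi)]+\Var q(\xi).
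\end{align*}
Let $h(z)=|z|_\Pi^2+2p\T z$, where
\begin{equation}\label{eq:Pi}
\Pi=F\T\Pi F+4M\Xi M,\qquad p=F\T p+2M\,\E[\xi q(\xi)].
\end{equation}
Then $h$ solves Poisson's equation
\begin{equation}\label{eq:poisson}
r(z)+\E\,h(F(z+\xi))-h(z)=\Var q(\xi)+\tr(F\T\Pi F\Xi)=\beta_0 .
\end{equation}
Define the $\R^m$-valued polynomials
\begin{equation}\label{eq:psi}
\begin{gathered}
a(z,w)=B\T\big(\Pi F(z+w)+p\big),\qquad \psi(z,w)=2c(z,w)L(z+w)+a(z,w),\\
\chi(z,w)=\psi(z,w)-2q(w)Lw .
\end{gathered}
\end{equation}
As we shall see, $2\psi$ is the derivative of the risk with respect to the input. The polynomial $\chi$ has total degree at most three, and degree at most two in each of $z$ and $w$. Hence
\begin{equation}\label{eq:chibound}
|\chi(z,w)|\lesssim\br z^2\br w^2,\qquad |\chi(z,w)-\chi(y,w)|\lesssim|z-y|\,(\br z+|z-y|)\,\br w^2 .
\end{equation}

The stationary predicted state under LQR is $Y_t=\sum_{j\ge1}F^j\xi_{t-j}$. We write $(Y,\xi)$ for $(Y_0,\xi_0)$. These two vectors are independent, so $\chi(Y,\xi)\in\Lp^2$. Our static program is
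\begin{equation}\label{eq:Phi}
\Phi(\eps)=\sup\big\{\E f(Y,\xi,V):\ \E|V|_G^2\le\eps\big\},
\end{equation}
where $V$ ranges over functions of $(Y,\xi)$ and
\begin{equation}\label{eq:f}
\begin{aligned}
f(z,w,v)&\coloneqq q(w)^2-\Gamma(w,v)^2-2v\T\chi(z,w)\\
&\phantom{:}=-2v\T\psi(z,w)-2q(w)|v|^2_{R^c}-d(w,v)^2 .
\end{aligned}
\end{equation}
Since $\Gamma$ is convex and nonnegative, $f$ is concave in $v$. It follows that $\Phi$ is concave; it is also finite, nonnegative and nondecreasing. By conditional Jensen's inequality, allowing $V$ to depend on further randomness does not increase $\Phi$. Finally, let
\[
\kappa=\E|\psi(Y,\xi)|^2_{G^{-1}}\in[0,\infty],\qquad \Theta(x)=\max_{v\in\R^m}\big\{q(x)^2-\Gamma(x,v)^2-|v|_G^2\big\}.
\]
Power tails are described by the next assumption, which is used only where stated.

\begin{assumption}\label{as:tail}
For some $\alpha>4$, the measures $\tau^\alpha\,\Pb(|\xi|>\tau,\ \xi/|\xi|\in\cdot\,)$ converge weakly as $\tau\to\infty$ to a finite measure $\nu$ on the unit sphere, and $\nu\{u:Lu\ne0\}>0$.
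\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:basic}, as $\eps\downarrow0$,
\begin{equation}\label{eq:main}
\Delta(\eps)=\Phi(\eps)+o(\sqrt\eps).
\end{equation}
Moreover, the following hold.
\begin{enumerate}[(i)]
\item $\Delta(\eps)/\sqrt\eps\to2\sqrt\kappa\in[0,\infty]$, and $\kappa<\infty$ if and only if $\E[q(\xi)^2|L\xi|^2]<\infty$.
\item $\Delta(\eps)=\inf_{\tau>0}\{\eps\tau^2+\tau^4\,\E\,\Theta(\xi/\tau)\}+O(\sqrt\eps)$.
\item If Assumption~\ref{as:tail} holds with $4<\alpha<6$, then
\[
\Delta(\eps)\sim\frac{\alpha-2}{\alpha-4}\Big(\frac{(\alpha-4)\vartheta}{2}\Big)^{\frac2{\alpha-2}}\eps^{\frac{\alpha-4}{\alpha-2}},\qquad
\vartheta=\int\!\!\int_0^\infty\Theta(su)\,\frac{\alpha\,ds}{s^{\alpha+1}}\,\nu(du)\in(0,\infty).
\]
\item If Assumption~\ref{as:tail} holds with $\alpha=6$, then
\[
\Delta(\eps)\sim\sqrt{\vartheta_6\,\eps\log(1/\eps)},\qquad \vartheta_6=24\int q(u)^2|Lu|^2_{G^{-1}}\,\nu(du).
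\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:inverse}
Let $J^*(\bar\beta)$ be the infimum of $J(U)$ subject to $\gamma^2(U)\le\bar\beta$. Then $J^*(\beta_0-\delta)-J_0$ is at most $\eps$ if $\Delta(\eps)>\delta$, and at least $\eps$ if $\Delta(\eps)<\delta$. So it is asymptotic to $\delta^2/(4\kappa)$ when $0<\kappa<\infty$. Now let $\xi=HW$, where $H$ has full row rank and $W$ has independent Student coordinates with five degrees of freedom. If $L\ne0$, then Assumption~\ref{as:tail} holds with $\alpha=5$, and
\[
J^*(\beta_0-\delta)-J_0\sim\frac{4\,\delta^3}{27\,\vartheta^2}\qquad(\delta\downarrow0).
\]
\end{remark}

Section~\ref{sec:tools} collects three lemmas. Section~\ref{sec:halves} states the two halves of \eqref{eq:main}, and Section~\ref{sec:proofs} proves them and deduces Theorem~\ref{thm:main}.

\subsection{Setting up the Analysis}\label{sec:tools}
For an admissible input, let $V_t=U_t-KX_t$ and $Z_t=AX_{t-1}+BU_{t-1}$. Then
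\begin{equation}\label{eq:Z}
X_t=Z_t+\xi_t,\qquad Z_{t+1}=F(Z_t+\xi_t)+BV_t\qquad(t\ge1).
\end{equation}
The usual completion of squares gives
\begin{equation}\label{eq:cost}
\E\sum_{t=1}^T\big(|X_t|_Q^2+|U_t|_R^2\big)=TJ_0+\sum_{t=1}^T\E|V_t|_G^2+\E|X_1|_P^2-\E|X_{T+1}|_P^2 .
\end{equation}
To obtain a similar identity for the risk, define, for $z\in\R^n$ and a square-integrable function $v=v(\xi)$,
\begin{equation}\label{eq:R0}
\cR(z,v)=\Var\Gamma(z+\xi,v)-r(z)+\E\big[2v\T a(z,\xi)+|Bv|_\Pi^2\big]\in(-\infty,\infty].
\end{equation}
Given $\F_{t-1}$, we have $V_t=v_t(\xi_t)$ for a function $v_t$ determined by the past. Expanding $h(Z_{t+1})$ and using \eqref{eq:poisson} yields
\begin{equation}\label{eq:risk}
\E_{t-1}C_t^2=\beta_0+\cR(Z_t,v_t)+h(Z_t)-\E_{t-1}h(Z_{t+1}).
\end{equation}
If $\E|v|_{R^c}^4<\infty$, expanding the variance of $q+d$ gives
\begin{equation}\label{eq:R1}
\cR(z,v)=\E\big[2v\T\psi(z,\xi)+2c(z,\xi)|v|^2_{R^c}+|Bv|_\Pi^2\big]+\Var d(z+\xi,v).
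\end{equation}

The first lemma compares $\cR$ with $-\E f$. For $s\ge0$ and $k\ge1$, put $\bar s=\min\{s,1\}$ and
\[
\cE_k(z,s)=k\bar s^2\br z^2+\omega(k)\,\bar s\br z+s^2,\qquad \omega(k)=\big\||\xi|^2\one\{|\xi|>k\}\big\|_2 .
\]

\begin{lemma}\label{lem:step}
Let $z\in\R^n$, $k\ge1$, and $s=\|v(\xi)\|_2<\infty$.
\begin{enumerate}[(i)]
\item Suppose $s\le b$ and $|v|_{R^c}\le b(\br z+|\xi|)$ almost surely, for some $b\ge1$. Then
\[
|\cR(z,v)+\E f(z,\xi,v)|\lesssim\cE_k(z,s),
\]
where the constant may also depend on $b$.
\item There is a constant $b_0\ge1$, independent of $z$ and $v$, such that
\[
\cR(z,v)+\E f(z,\xi,\tilde v)\gtrsim-\cE_k(z,s),\qquad \tilde v\coloneqq v\,\one\big\{s\le1,\ |v|_{R^c}\le b_0(\br z+|\xi|)\big\}.
\]
\end{enumerate}
\end{lemma}

The second lemma shows that the error is negligible on average. It requires only second moments of the controlled quantities, which is all that a cost budget provides.

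\begin{lemma}\label{lem:avg}
For each $b>0$ there are functions $k(\eps)\ge1$ and $\eta(\eps)=o(\sqrt\eps)$ with the following property. If $0<\eps\le1$ and $(Z,Y',s)$ are random, with $s\ge0$, $Y'$ distributed as $Y$, and $\E s^2+\E|Z-Y'|^2\le b\eps$, then $\E\,\cE_{k(\eps)}(Z,s)\le\eta(\eps)$.
\end{lemma}

The third lemma gives the existence of the ergodic-risk criteria for the policies we use.

\begin{lemma}\label{lem:loop}
Let $v(z,w)$ be measurable and Lipschitz in $z$ uniformly in $w$, with $\sup_w|v(0,w)|/\br w<\infty$. Suppose that in some fixed norm the maps $z\mapsto Fz+Bv(z,w)$ are contractions with a common factor $\rho\in(0,1)$. Let $U_0\in\Lp^4$ and $V_t=v(Z_t,\xi_t)$ for $t\ge1$.

Then \eqref{eq:Z} has a stationary solution $(\bar Z_t,\bar V_t)$, where $\bar Z_t$ is a function of $\xi_{t-1},\xi_{t-2},\dots$ bounded by a constant multiple of $\sum_{j\ge1}\rho^j\br{\xi_{t-j}}$. Writing $(\bar Z,\bar V)=(\bar Z_0,\bar V_0)$, we have
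\[
J(U)=J_0+\E|\bar V|_G^2,\qquad \gamma_N^2=\gamma_C^2=\beta_0+\E\,\cR\big(\bar Z,v(\bar Z,\cdot)\big),\qquad C_\infty\sim\mathcal N(0,\gamma_C^2),
\]
and $\|\bar Z-Y\|_j\lesssim\|\bar V\|_j$ for $j=2,4$.
\end{lemma}

The three lemmas are proved in Appendix~\ref{app}.

\subsection{The Upper Bound and a Policy that Attains It}\label{sec:halves}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:basic}, $\Delta(\eps)\le\Phi(\eps)+o(\sqrt\eps)$.
\end{theorem}

The matching policy maximizes the Lagrangian of \eqref{eq:Phi} pointwise, with a cutoff that preserves stability. For $0<\lambda\le1$, let $[x]_\lambda$ be the projection of $x$ onto the centered ball of radius $\lambda^{-1/3}$. Put $\chi_\lambda(z,w)=\chi([z]_\lambda,[w]_\lambda)$ and
\begin{equation}\label{eq:vlambda}
v_\lambda(z,w)=\arg\min_{v\in\R^m}\big\{|v|_G^2+\lambda\Gamma(w,v)^2+2\lambda v\T\chi_\lambda(z,w)\big\}.
\end{equation}
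Define the input $U^\lambda$ by $U_0=KX_0$ and $U_t=KX_t+v_\lambda(Z_t,X_t-Z_t)$ for $t\ge1$.

\begin{theorem}\label{thm:policy}
Under Assumption~\ref{as:basic}, there is $\lambda_0>0$ such that Lemma~\ref{lem:loop} applies to $U^\lambda$ for $0<\lambda\le\lambda_0$. The extra cost $\eps_\lambda=J(U^\lambda)-J_0$ is continuous in $\lambda$ and tends to zero as $\lambda\downarrow0$. If $\kappa>0$, then $\eps_\lambda>0$ for all small $\lambda$, and
\[
\beta_0-\gamma^2(U^\lambda)\ge\Phi(\eps_\lambda)-o(\sqrt{\eps_\lambda}).
\]
\end{theorem}

\subsection{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:policy}, and of Theorem~\ref{thm:main}}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $0<\eps\le1$ and $J(U)\le J_0+\eps$. Since $Q\succ0$, we have $\sum_{t\le T}\E|X_t|^2=O(T)$. So $\E|X_{T+1}|^2$, and with it $\E|Z_{T+1}|^2$, is bounded along some sequence $T\to\infty$. We take $T$ in this sequence. By \eqref{eq:cost},
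\begin{equation}\label{eq:budget}
\limsup_T\frac1T\sum_{t=1}^T\E|V_t|_G^2\le\eps .
\end{equation}
The difference $D_t=Z_t-Y_t$ satisfies $D_{t+1}=FD_t+BV_t$. Put $s_t^2=\E_{t-1}|V_t|^2$. Young's convolution inequality and \eqref{eq:budget} give, for all large $T$,
\begin{equation}\label{eq:small}
\frac1T\sum_{t=1}^{T}\E s_t^2+\frac1T\sum_{t=1}^{T+1}\E|D_t|^2\lesssim\eps .
\end{equation}
Apply Lemma~\ref{lem:avg} to $(Z_t,Y_t,s_t)$ with $t$ uniform on $\{1,\dots,T\}$. With $k=k(\eps)$ we get
\begin{equation}\label{eq:erravg}
\frac1T\sum_{t=1}^T\E\,\cE_k(Z_t,s_t)\le\eta(\eps),
\end{equation}
where $\eta$ does not depend on $U$.

Next apply Lemma~\ref{lem:step}(ii) conditionally on $\F_{t-1}$, and let $\tilde V_t$ be the truncated deviation. Since $\E_{t-1}|\tilde V_t|^2\le\bar s_t^2$, the bound \eqref{eq:chibound} and the Cauchy--Schwarz inequality give
\[
\E_{t-1}\big|f(Z_t,\xi_t,\tilde V_t)-f(Y_t,\xi_t,\tilde V_t)\big|\lesssim\bar s_t|D_t|(\br{Z_t}+|D_t|)\lesssim\cE_k(Z_t,s_t)+|D_t|^2 .
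\]
Summing \eqref{eq:risk} therefore gives the pathwise bound $N_T/T\ge\beta_0-\Omega_T$, where
\begin{equation}\label{eq:Omega}
\begin{aligned}
T\Omega_T={}&\sum_{t=1}^T\E_{t-1}f_+(Y_t,\xi_t,\tilde V_t)+b_1\sum_{t=1}^T\big(\cE_k(Z_t,s_t)+|D_t|^2\big)\\
&+|\mathcal M_T|+|h(Z_{T+1})-h(Z_1)| .
\end{aligned}
\end{equation}
Here $b_1$ is a constant, $f_+=\max\{f,0\}$, and $\mathcal M_T=\sum_{t=1}^T(h(Z_{t+1})-\E_{t-1}h(Z_{t+1}))$ is a martingale. We bound the expectation of each term.

Because $f(z,w,0)=0$, setting $\tilde V_t$ to zero wherever $f<0$ shows that
\[
\E f_+(Y_t,\xi_t,\tilde V_t)\le\Phi(\E|V_t|_G^2).
\]
The function $\Phi$ is concave, nondecreasing, and continuous at $\eps$. By \eqref{eq:budget}, the first sum in \eqref{eq:Omega} thus has mean at most $T\Phi(\eps)+o(T)$. The second sum is bounded by \eqref{eq:small} and \eqref{eq:erravg}, and the last term has bounded mean.

For the martingale, write
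\[
h(Z_t)=H_t+|D_t|_\Pi^2,\qquad H_t=h(Y_t)+2D_t\T(\Pi Y_t+p).
\]
The terms $|D_t|_\Pi^2$ contribute $\lesssim\eps T$ to $\E|\mathcal M_T|$. By Young's inequality, $|H_t|^{4/3}\lesssim\br{Y_t}^4+|D_t|^2$, so $\sum_{t\le T+1}\E|H_t|^{4/3}=O(T)$. The von Bahr--Esseen inequality \cite{vbe} states that $\E|\sum_t\zeta_t|^{j}\le2\sum_t\E|\zeta_t|^{j}$ for martingale differences $\zeta_t$ and $1\le j\le2$. With $j=4/3$, it shows that the terms $H_t$ contribute $O(T^{3/4})$.

Altogether, $\limsup_T\E\,\Omega_T\le\Phi(\eps)+b_2(\eta(\eps)+\eps)$ with $b_2$ independent of $U$. Since $\Omega_T\ge0$, Fatou's lemma gives the same bound for $\E\liminf_T\Omega_T$. Hence both quantities in \eqref{eq:gamma} are at least $\beta_0-\Phi(\eps)-b_2(\eta(\eps)+\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:policy}]
The objective in \eqref{eq:vlambda} is strongly convex, and its minimizer is the unique solution of
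\begin{equation}\label{eq:foc}
v=-(G+\theta R^c)^{-1}\big(\theta R^cKw+\lambda\chi_\lambda(z,w)\big),\qquad \theta=2\lambda\Gamma(w,v).
\end{equation}
Since $\chi$ has degree at most three, $|\lambda\chi_\lambda|\lesssim1$, and $\lambda\chi_\lambda$ has Lipschitz constant $\lesssim\lambda^{1/3}$. The matrix $(G+\theta R^c)^{-1}\theta R^c$ has operator norm at most one with respect to $|\cdot|_G$. Also, by strong convexity, the minimizer is a $\|G^{-1}\|$-Lipschitz function of the vector $\lambda\chi_\lambda$. Therefore
\begin{equation}\label{eq:vbounds}
|v_\lambda(z,w)|\lesssim\br w,\qquad |v_\lambda(z,w)-v_\lambda(z',w)|\lesssim\lambda^{1/3}|z-z'| .
\end{equation}
Local boundedness and uniqueness in \eqref{eq:foc} show that $v_\lambda(z,w)$ is jointly continuous. On bounded sets of $(z,w)$, the same equation gives first $\theta=O(\lambda)$, then $v_\lambda=O(\lambda)$, and finally
\begin{equation}\label{eq:vlimit}
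v_\lambda/\lambda\to-G^{-1}\psi\quad\text{locally uniformly as }\lambda\downarrow0 .
\end{equation}

Choose a norm in which $F$ is a contraction. By \eqref{eq:vbounds}, Lemma~\ref{lem:loop} applies for all small $\lambda$, with uniform constants. Let $(\bar Z^\lambda,\bar V^\lambda)$ be the stationary pair, so that $\eps_\lambda=\E|\bar V^\lambda|_G^2$. Stationarity and the contraction property give
\[
\|\bar Z^\mu-\bar Z^\lambda\|_2\lesssim\|v_\mu(\bar Z^\lambda,\xi)-v_\lambda(\bar Z^\lambda,\xi)\|_2 .
\]
The right side tends to zero as $\mu\to\lambda$, by dominated convergence. With \eqref{eq:vbounds}, this proves that $\eps_\lambda$ is continuous. Similarly, as $\lambda\downarrow0$,
\[
\|\bar Z^\lambda-Y\|_4\lesssim\|\bar V^\lambda\|_4\lesssim\|v_\lambda(0,\xi)\|_4+\lambda^{1/3}\to0 .
\]
In particular $\eps_\lambda\to0$. By \eqref{eq:vlimit} and Fatou's lemma, $\liminf_{\lambda\downarrow0}\eps_\lambda/\lambda^2\ge\kappa$, which gives the positivity claim.

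By \eqref{eq:vbounds}, Lemma~\ref{lem:step}(i) applies to $v_\lambda(z,\cdot)$ with $b$ independent of $\lambda$ and $z$. Combining it with Lemmas~\ref{lem:avg} and~\ref{lem:loop}, we obtain
\begin{equation}\label{eq:gain}
\beta_0-\gamma^2(U^\lambda)=\E f(\bar Z^\lambda,\xi,\bar V^\lambda)+o(\sqrt{\eps_\lambda}).
\end{equation}
Let $f_\lambda$ be the first expression in \eqref{eq:f} with $\chi_\lambda$ in place of $\chi$. By construction, $\bar V^\lambda$ maximizes $\lambda f_\lambda(\bar Z^\lambda,\xi,v)-|v|_G^2$ pointwise. So for every $V$ with $\E|V|_G^2\le\eps_\lambda$,
\begin{equation}\label{eq:compare}
\E f_\lambda(\bar Z^\lambda,\xi,\bar V^\lambda)\ge\E f_\lambda(\bar Z^\lambda,\xi,V).
\end{equation}
Both $\chi(\bar Z^\lambda,\xi)$ and $\chi_\lambda(\bar Z^\lambda,\xi)$ converge to $\chi(Y,\xi)$ in $\Lp^2$. Indeed, \eqref{eq:chibound} holds for $\chi_\lambda$ as well, $\xi$ is independent of $(\bar Z^\lambda,Y)$, $\bar Z^\lambda\to Y$ in $\Lp^4$, and $\chi_\lambda(Y,\xi)\to\chi(Y,\xi)$ by dominated convergence. By Cauchy--Schwarz, we may thus replace the left side of \eqref{eq:compare} by $\E f(\bar Z^\lambda,\xi,\bar V^\lambda)$ and the right side by $\E f(Y,\xi,V)$, with an error $o(\sqrt{\eps_\lambda})$ uniform in $V$. Take the supremum over $V$ and use \eqref{eq:gain}.
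\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:f}, $f\le-2v\T\psi$, so $\Phi(\eps)\le2\sqrt{\kappa\eps}$. If $\kappa=0$, then $\Phi=0$, and \eqref{eq:main} follows from Theorem~\ref{thm:upper} and $\Delta\ge0$. If $\kappa>0$, Theorem~\ref{thm:policy} shows that every small $\eps$ equals $\eps_\lambda$ for some $\lambda$, and that the least such $\lambda$ tends to zero with $\eps$. The two theorems then give \eqref{eq:main}.

Claim (i): Assume $\kappa>0$. Let $I_j=\one\{|Y|+|\xi|\le j\}$ and $\kappa_j=\E[|\psi(Y,\xi)|^2_{G^{-1}}I_j]$, with $j$ so large that $\kappa_j>0$. The choice $V=-\sqrt{\eps/\kappa_j}\,G^{-1}\psi(Y,\xi)I_j$ gives $\Phi(\eps)\ge2\sqrt{\kappa_j\eps}-O(\eps)$ for fixed $j$. Since $\kappa_j\uparrow\kappa$, the limit follows. The finiteness criterion holds because $\chi(Y,\xi)\in\Lp^2$.

Claim (ii): Let $\Phi_0$ be defined as $\Phi$, with $\chi$ deleted from the first line of \eqref{eq:f}. By Cauchy--Schwarz, $|\Phi(\eps)-\Phi_0(\eps)|\lesssim\sqrt\eps$. For each $\mu\ge0$,
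\[
\Phi_0(\eps)\le\mu\eps+\sup_{V\in\Lp^2}\E\big[q(\xi)^2-\Gamma(\xi,V)^2-\mu|V|_G^2\big],
\]
with equality when $\mu$ is a supergradient of the concave function $\Phi_0$ at $\eps$. The supremum is nonincreasing in $\mu$, so the infimum of the right side over $\mu>0$ also equals $\Phi_0(\eps)$. For $\mu=\tau^2>0$, the pointwise maximizer is continuous and $\lesssim|\xi|$, by the argument used for \eqref{eq:foc}. By homogeneity, the maximum is $\tau^4\Theta(\xi/\tau)$. This proves (ii), and shows that $\Theta$ is continuous.

Claims (iii) and (iv): Let $\Theta_6(x)=4q(x)^2|Lx|^2_{G^{-1}}$. We have
\[
q(x)^2-\Gamma(x,v)^2=-4q(x)v\T Lx-2q(x)|v|^2_{R^c}-d(x,v)^2 .
\]
Dropping the last two terms gives an upper bound on $\Theta$, and testing $v=-2q(x)G^{-1}Lx$ gives a lower bound. Thus
\begin{equation}\label{eq:Theta}
0\le\Theta\le\min\{q^2,\Theta_6\},\qquad \Theta(x)=\Theta_6(x)+O(|x|^8)\quad(|x|\le1).
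\end{equation}
If $Lx\ne0$, then $q(x)>0$, the gradient at $v=0$ is nonzero, and $\Theta(x)>0$.

Let $4<\alpha<6$. These facts give $0<\vartheta<\infty$. On each annulus $\{\delta<|x|\le1/\delta\}$, the measures $\tau^\alpha\Pb(\xi/\tau\in\cdot)$ converge weakly to $\alpha s^{-\alpha-1}ds\,\nu(du)$ in polar coordinates. By \eqref{eq:Theta} and $\Pb(|\xi|>t)\lesssim t^{-\alpha}$, the complement of the annulus contributes $\lesssim\delta^{6-\alpha}+\delta^{\alpha-4}$ to $\tau^\alpha\E\,\Theta(\xi/\tau)$. Hence
\[
\tau^4\,\E\,\Theta(\xi/\tau)\sim\vartheta\tau^{4-\alpha}\qquad(\tau\to\infty).
\]
For $\alpha=6$, \eqref{eq:Theta} and integration by parts give instead
\begin{align*}
\tau^6\,\E\,\Theta(\xi/\tau)&=\E\big[\Theta_6(\xi)\one\{|\xi|\le\tau\}\big]+O(1)\\
&=6\int_0^\tau t^5\,\E\big[\Theta_6(\xi/|\xi|)\one\{|\xi|>t\}\big]\,dt+O(1)\sim\vartheta_6\log\tau .
\end{align*}
In both cases $\tau^4\E\,\Theta(\xi/\tau)$ is positive, nonincreasing, and tends to zero. So only large $\tau$ matter in (ii) as $\eps\downarrow0$, and we may substitute these asymptotics. The function $\eps\tau^2+\vartheta\tau^{4-\alpha}$ is minimized at $\tau^{\alpha-2}=(\alpha-4)\vartheta/(2\eps)$, which gives (iii). Over $\tau\ge2$, the function $\eps\tau^2+\vartheta_6\tau^{-2}\log\tau$ is minimized at $\tau^4\sim\vartheta_6\log(1/\eps)/(4\eps)$, which gives (iv).
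\end{proof}

\section{Comparison with Affine and Markov Policies}\label{sec:affine}

We now measure what is lost by restricting the policy class. The next assumption follows from those used for synthesis in \cite{talebi24}. It implies that $\Xi\succ0$ and that no nonzero polynomial in $\xi$ vanishes almost surely.

\begin{assumption}\label{as:dens}
The law of $\xi$ is not singular with respect to Lebesgue measure on $\R^n$.
\end{assumption}

\subsection{Stationary Affine Policies}
Let $\Delta_\aff$ be defined as in \eqref{eq:Delta}, over the policies $U_t=K'X_t+\ell$ with $A+BK'$ Schur stable. Lemma~\ref{lem:loop} applies to each of them. With $X=Y+\xi$ and $\psi=\psi(Y,\xi)$, put
\[
\psi_\aff=\E\psi+\E[\psi X\T]\,(\E XX\T)^{-1}X,\qquad \kappa_\aff=\E|\psi_\aff|^2_{G^{-1}} .
\]
The constant $\kappa_\aff$ is finite and depends only on the first four moments of the noise.

\begin{proposition}\label{prop:aff}
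Under Assumptions~\ref{as:basic} and~\ref{as:dens}, $\Delta_\aff(\eps)=2\sqrt{\kappa_\aff\,\eps}+O(\eps)$. Moreover, $\kappa_\aff\le\kappa$, with equality if and only if $R^cK=0$.
\end{proposition}

\begin{proof}
Let $\bar X=\bar Z+\xi$ and $\bar V=(K'-K)\bar X+\ell$ be stationary, with $\E|\bar V|_G^2\le\eps$. The covariance of $\bar X$ dominates $\Xi\succ0$, so $\|K'-K\|\lesssim\sqrt\eps$. Since $\|\bar X-X\|_2\lesssim\sqrt\eps$, also $|\ell|\lesssim\sqrt\eps$.

Now take any $(K'-K,\ell)=O(\sqrt\eps)$, and put $V^\circ=(K'-K)X+\ell$. For small $\eps$, the bound $\|\bar X-X\|_4\lesssim\|\bar V\|_4$ gives $\|\bar X-X\|_4=O(\sqrt\eps)$. Hence $\|\bar V-V^\circ\|_4=O(\eps)$ and $\|\psi(\bar Z,\xi)-\psi\|_{4/3}=O(\sqrt\eps)$. By Lemma~\ref{lem:loop}, \eqref{eq:R1} and H\"older's inequality,
\[
\sqrt{J-J_0}=(\E|V^\circ|_G^2)^{1/2}+O(\eps),\qquad \gamma^2-\beta_0=2\,\E[\psi\T V^\circ]+O(\eps).
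\]
As $V^\circ$ is affine in $X$, we may replace $\psi$ by $\psi_\aff$. Cauchy--Schwarz gives the upper bound on $\Delta_\aff$. Taking $V^\circ$ to be a negative multiple of $G^{-1}\psi_\aff$ gives the lower bound.

If $\kappa<\infty$, then $\kappa-\kappa_\aff=\E|\psi-\psi_\aff|^2_{G^{-1}}$. If $L=0$, then $\psi$ is affine in $X$, and equality holds. If $L\ne0$, then $M\ne0$, so for each $y$ the polynomial $\psi(y,\cdot)$ has the nonzero cubic part $2q(w)Lw$. Thus $\psi\ne\psi_\aff$ with positive probability, and $\kappa>\kappa_\aff$ whether or not $\kappa$ is finite.
\end{proof}

The same cubic term rules out affine optimality at risk levels far from $\beta_0$.

\begin{proposition}\label{prop:never}
Let Assumptions~\ref{as:basic} and~\ref{as:dens} hold, and let $(K',\ell)\ne(K,0)$ be a stabilizing affine policy with $R^cK'\ne0$. There is a bounded function $\phi$ such that $U_t=K'X_t+\ell+\phi(\xi_t)$, $t\ge1$, has both strictly smaller cost and strictly smaller ergodic-risk.
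\end{proposition}

\begin{proof}
Put $F'=A+BK'$ and $M'=Q^c+(K')\T R^cK'$, and let $P'$ solve $P'=(F')\T P'F'+Q+(K')\T RK'$. Add $\delta\phi(\xi_t)$ to the input, with $\phi$ bounded. Lemma~\ref{lem:loop} applies, and the stationary predicted state moves by $\delta\sum_{j\ge1}(F')^{j-1}B\phi(\xi_{t-j})$. So $J$ and $\gamma^2$ are polynomials in $\delta$. By independence of the noise variables, their derivatives at $\delta=0$ have the form $2\E[\phi(\xi)\T a_1(\xi)]$ and $2\E[\phi(\xi)\T a_3(\xi)]$, where $a_1$ and $a_3$ are polynomials independent of $\phi$:
\begin{align*}
a_1(w)&=(RK'+B\T P'F')w+\text{a constant},\\
a_3(w)&=2|w|_{M'}^2R^cK'w+\text{terms of degree at most two}.
\end{align*}
For the risk, the change of the current input contributes $4\E[C_t\,\phi(\xi_t)\T R^cU_t]$, which contains the cubic term. The change of the predicted state contributes an affine polynomial, because the unperturbed conditional variance is quadratic in that state.

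The polynomial $a_1$ is nonzero. Indeed, if its linear part vanishes, then $P'$ is the stabilizing Riccati solution and $K'=K$. In that case $J-J_0=\E|\ell+\delta\phi(\xi)|_G^2$, so $a_1=G\ell\ne0$. Since $a_3$ has degree exactly three, $a_1(\xi)$ and $a_3(\xi)$ are linearly independent in $\Lp^1$. The linear map from bounded $\phi$ to the two derivatives is therefore onto $\R^2$. Choose $\phi$ making both negative, and scale it down.
\end{proof}

\subsection{Memory versus Nonlinearity}
The policy $U^\lambda$ is nonlinear and has memory. The next result shows that nonlinearity is what produces the exponent in Theorem~\ref{thm:main}(iii). Its first part includes all dynamic and time-varying linear controllers.

\begin{proposition}\label{prop:memory}
Let Assumption~\ref{as:basic} hold.
\begin{enumerate}[(i)]
\item Suppose $\Xi\succ0$. If $U_t=K_tX_t+\ell_t$ is admissible with $\F_{t-1}$-measurable $(K_t,\ell_t)$, and $J(U)\le J_0+\eps$ with $0<\eps\le1$, then $\beta_0-\gamma^2(U)\lesssim\sqrt\eps$.
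\item Suppose Assumption~\ref{as:tail} holds with $4<\alpha<6$. Let $\varphi(s)=\min\{(s-1)_+,1\}$. There is $\delta>0$ such that, for all large $\tau$, the stationary Markov policy
\[
U_t=\big(K-\delta\,\varphi(|X_t|/\tau)\,L\big)X_t
\]
satisfies $J-J_0\lesssim\tau^{2-\alpha}$ and $\beta_0-\gamma^2\gtrsim\tau^{4-\alpha}$. These policies thus attain the order $\eps^{(\alpha-4)/(\alpha-2)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Claim (i): If $v$ is affine in $\xi$ and $s=\|v\|_2$, then $\|v\|_4\lesssim s$, because $\Xi\succ0$. For $s\le1$, \eqref{eq:R1} and H\"older's inequality give $\cR(z,v)\gtrsim-s\br z^2$. For $s>1$, dropping the variance in \eqref{eq:R0} gives $\cR(z,v)\gtrsim-\br z^2-s^2$. In the notation of the proof of Theorem~\ref{thm:upper}, it follows that
\[
-\cR(Z_t,v_t)\lesssim\bar s_t\br{Z_t}^2+s_t^2\lesssim s_t\br{Y_t}^2+|D_t|^2+s_t^2 .
\]
By \eqref{eq:small}, the time average of the right side has mean $\lesssim\sqrt\eps$. Use this bound in place of the two sums in \eqref{eq:Omega}; the rest of that proof is unchanged.

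Claim (ii): The map $x\mapsto\varphi(|x|/\tau)x$ is $3$-Lipschitz. So Lemma~\ref{lem:loop} applies for small $\delta$, with constants uniform in $\delta$ and $\tau$. The variable $\Lambda=1+|\bar Z|+|\xi|$ satisfies $\Lambda\lesssim\sum_{j\ge0}\rho^j\br{\xi_{-j}}$. If $\Lambda>t$, then $\br{\xi_{-j}}\gtrsim t\rho^{-j/2}$ for some $j$, so a union bound gives $\Pb(\Lambda>t)\lesssim t^{-\alpha}$.

Since $|\bar V|\lesssim\delta\Lambda\one\{\Lambda>\tau\}$, we obtain $J-J_0\lesssim\tau^{2-\alpha}$. The same bound and \eqref{eq:R1} give
\[
\gamma^2-\beta_0=4\,\E[q(\xi)\bar V\T L\xi]+2\,\E[\bar V\T\chi(\bar Z,\xi)]+O(\delta^2\tau^{4-\alpha}).
\]
The second term is $O(\|\bar V\|_2)=O(\tau^{1-\alpha/2})$, which is $o(\tau^{4-\alpha})$ because $\alpha<6$. The first term equals
\[
-4\delta\,\E\Big[\varphi(|\bar Z+\xi|/\tau)\,q(\xi)\big(|L\xi|^2+(L\bar Z)\T L\xi\big)\Big].
\]
By independence, $|\bar Z||\xi|^3$ is bounded in $\Lp^{2\alpha/7}$. H\"older's inequality then bounds the part containing $L\bar Z$ by $O(\tau^{7/2-\alpha})$. The remaining integrand is nonnegative, and $\varphi=1$ on $\{|\xi|>3\tau,\ |\bar Z|\le\tau\}$. By Assumption~\ref{as:tail}, its expectation is $\gtrsim\tau^{4-\alpha}$. Thus $\beta_0-\gamma^2\ge(b_3\delta-b_4\delta^2-o(1))\tau^{4-\alpha}$ with positive constants $b_3,b_4$, and it suffices to fix $\delta$ small.
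\end{proof}

\section{The Algorithm}\label{sec:algo}

Algorithm~\ref{alg} implements the policy $U^\lambda$ of Theorem~\ref{thm:policy}. For a given $\lambda$, it uses only the second and third moments of the noise. The same family of policies is therefore asymptotically optimal on both sides of the threshold. The tail affects only which budget $\eps_\lambda$ corresponds to $\lambda$.

\begin{algorithm}[ht]
\caption{LQR with a Nonlinear Ergodic-risk Correction}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $\lambda\in(0,\lambda_0]$. Compute $K$ and $G$, and then $\chi$ from \eqref{eq:Pi} and \eqref{eq:psi}. Apply $U_0=KX_0$.
\FOR{$t=1,2,\dots$}
\STATE $z\gets AX_{t-1}+BU_{t-1}$ and $w\gets X_t-z$
\STATE Define $v(\theta)=-(G+\theta R^c)^{-1}\big(\theta Lw+\lambda\chi_\lambda(z,w)\big)$
\STATE Solve $\theta=2\lambda\Gamma(w,v(\theta))$ on $[0,\,2\lambda\Gamma(w,v(0))]$
\STATE Apply $U_t=KX_t+v(\theta)$
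\ENDFOR
\end{algorithmic}
\end{algorithm}

The vector $v(\theta)$ minimizes $|v|_G^2+\theta\Gamma(w,v)+2\lambda v\T\chi_\lambda$, so $\Gamma(w,v(\theta))$ is nonincreasing in $\theta$. The scalar equation therefore has exactly one root, which lies in the stated interval and can be found by bisection.

\begin{remark}\label{rem:delay}
Suppose $Q^c,R^c\succ0$. If $\lambda|w|^2\to\infty$, then $\theta\to\infty$ and $v=-Kw+o(|w|)$. So the policy withholds the LQR response to a very large shock for one step. At the next step the shock is part of the predicted state, and the response to it is predictable. It then adds only $O(|w|^2)$ to the conditional variance, whereas an immediate response adds order $|w|^4$ to $C_t^2$. A designer who puts the input into the risk functional should be aware that the criterion rewards this delay.
\end{remark}

\subsection{Examples}
Both examples have $n=m=1$ and $L\ne0$.

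\textbf{Example 1 (Gaussian noise):} Let $\xi\sim\mathcal N(0,1)$, $Q^c=Q$ and $R^c=R$. Then $p=0$, $\Pi=4MP$ and $L=-BPF$, so
\[
\psi(Y,\xi)=2ML\big[(\xi^3-3\xi)+3Y(\xi^2-1)+2Y^2\xi\big].
\]
Put $y=\E Y^2=F^2/(1-F^2)$. The three terms in the bracket are centered and orthogonal, with total variance $6(1+y)(1+2y)$. The covariance of the bracket with $X$ is $2y$, and $\E X^2=1+y$. Theorem~\ref{thm:main}(i) and Proposition~\ref{prop:aff} give
\[
\lim_{\eps\downarrow0}\frac{\Delta_\aff(\eps)^2}{\Delta(\eps)^2}=\frac{\kappa_\aff}{\kappa}=\frac23\,F^4\,\frac{1-F^2}{1+F^2}\le\frac{5\sqrt5-11}{3}<\frac1{16}.
\]
The maximum is attained at $F^2=(\sqrt5-1)/2$. So for every such system, stationary affine policies obtain less than a quarter of the available reduction at small budgets. For $A=B=Q=R=1$ we have $F=(3-\sqrt5)/2$, and they pay about $95$ times the necessary extra cost.

\textbf{Example 2 (power tails):} Let Assumption~\ref{as:tail} hold with $4<\alpha<6$, and let $\nu_0$ be the total mass of $\nu$. Put
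\[
\mathsf a(s)=4R^cK^2(1-s)\big(Q^c+R^cK^2(1-s)^2\big),\qquad \mathsf b(s)=2GK^2s .
\]
The maximizer defining $\Theta(x)$ has the form $v=-sKx$ with $s\in[0,1]$. The derivative of the objective in $s$ is the decreasing function $\mathsf a(s)x^4-\mathsf b(s)x^2$. Hence $\Theta(x)=\int_0^1(\mathsf a(s)x^4-\mathsf b(s)x^2)_+\,ds$. Integrating first in $x$ gives
\[
\vartheta=\frac{2\alpha\nu_0}{(\alpha-2)(\alpha-4)}\int_0^1\mathsf a(s)^{\alpha/2-1}\,\mathsf b(s)^{2-\alpha/2}\,ds .
\]
Both thresholds appear in this formula. The prefactor diverges as $\alpha\downarrow4$, and the integral diverges as $\alpha\uparrow6$.

\section{Conclusions and Future Directions}

Near the LQR solution, the ergodic-risk constrained problem with an input-dependent risk functional reduces to a static concave program. Four moments of the noise suffice for this reduction, while a sixth-moment condition decides the order of the answer. When the condition fails, affine policies obtain a vanishing fraction of the available risk reduction. We have not determined the optimal policy for a fixed budget, nor whether stationary Markov policies attain the constant in Theorem~\ref{thm:main}(iii). Remark~\ref{rem:delay} also suggests studying criteria that condition on information several steps old, under which a one-step delay would not make the response predictable.

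\begin{thebibliography}{99}

\bibitem{vbe}
{\sc B.~von Bahr and C.-G. Esseen}, {\em Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$}, Ann. Math. Statist., 36 (1965), pp.~299--303.

\bibitem{billingsley}
{\sc P.~Billingsley}, {\em The Lindeberg--L\'evy theorem for martingales}, Proc. Amer. Math. Soc., 12 (1961), pp.~788--792.

\bibitem{diaconis}
{\sc P.~Diaconis and D.~Freedman}, {\em Iterated random functions}, SIAM Rev., 41 (1999), pp.~45--76.

\bibitem{mannor}
{\sc S.~Mannor and J.~N. Tsitsiklis}, {\em Mean-variance optimization in Markov decision processes}, 2011, arXiv:1104.5601.

\bibitem{meyn}
{\sc S.~Meyn and R.~L. Tweedie}, {\em Markov Chains and Stochastic Stability}, 2nd ed., Cambridge University Press, 2009.

\bibitem{resnick}
{\sc S.~I. Resnick}, {\em Heavy-Tail Phenomena: Probabilistic and Statistical Modeling}, Springer, 2007.

\bibitem{sain}
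{\sc M.~K. Sain}, {\em Control of linear systems according to the minimal variance criterion: A new approach to the disturbance problem}, IEEE Trans. Automat. Control, 11 (1966), pp.~118--122.

\bibitem{talebi24}
{\sc S.~Talebi and N.~Li}, {\em Ergodic-risk criterion for stochastically stabilizing policy optimization}, 2024, arXiv:2409.10767.

\bibitem{talebi25}
{\sc S.~Talebi and N.~Li}, {\em Ergodic-risk constrained policy optimization: The linear quadratic case}, 2025, arXiv:2503.05878.

\bibitem{teng}
{\sc R.~Teng, Z.~Wang, and Y.~Gao}, {\em Exact variance of random return in distributional LQR and its application to mean-variance optimal control}, 2026, arXiv:2609.39981.

\bibitem{tsiamis20}
{\sc A.~Tsiamis, D.~S. Kalogerias, L.~F.~O. Chamon, A.~Ribeiro, and G.~J. Pappas}, {\em Risk-constrained linear-quadratic regulators}, in 59th IEEE Conference on Decision and Control, 2020, pp.~3040--3047.

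\bibitem{tsiamis21}
{\sc A.~Tsiamis, D.~S. Kalogerias, A.~Ribeiro, and G.~J. Pappas}, {\em Linear quadratic control with risk constraints}, 2021, arXiv:2112.07564.

\bibitem{wei}
{\sc C.~Wei, K.~F. Li, D.~Kalogerias, and M.~P. Chapman}, {\em Risk-aware LQR with temporally coupled states}, 2026, arXiv:2603.23737.

\bibitem{whittle}
{\sc P.~Whittle}, {\em Risk-sensitive linear/quadratic/Gaussian control}, Adv. in Appl. Probab., 13 (1981), pp.~764--777.

\bibitem{zhao}
{\sc F.~Zhao, K.~You, and T.~Ba\c{s}ar}, {\em Global convergence of policy gradient primal--dual methods for risk-constrained LQRs}, IEEE Trans. Automat. Control, 68 (2023), pp.~2934--2949.

\end{thebibliography}

\appendix
\section{Proofs of Lemmas~\ref{lem:step}, \ref{lem:avg} and~\ref{lem:loop}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Claim (i): Constants here may depend on $b$. The hypothesis gives $\E|v|_{R^c}^4<\infty$, so \eqref{eq:R1} holds. Add to it the expectation of the second expression in \eqref{eq:f}, and use $d(z+\xi,v)=d(\xi,v)+2v\T Lz$. This gives
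\[
\cR(z,v)+\E f(z,\xi,v)=\E e+\E|Bv|_\Pi^2-\big(\E\,d(z+\xi,v)\big)^2,
\]
where
\[
e=2\big(c(z,\xi)-q(\xi)\big)|v|_{R^c}^2+4\,d(\xi,v)\,v\T Lz+4(v\T Lz)^2 .
\]
We have $|c(z,\xi)-q(\xi)|\lesssim\br z\br\xi$, $|v\T Lz|\lesssim|v|_{R^c}|z|$, and $|d(\xi,v)|\lesssim|v|_{R^c}(\br z+|\xi|)$. Hence
\[
|e|\lesssim|v|_{R^c}^2\,\br z\,(\br z+|\xi|).
\]
On $\{|\xi|\le k\br z\}$ this is $\lesssim k|v|^2\br z^2$. On the complement, $|\xi|>k$ and $|v|_{R^c}\le2b|\xi|$, so it is $\lesssim|v|\br z|\xi|^2\one\{|\xi|>k\}$. Therefore
\[
\E|e|\lesssim ks^2\br z^2+\omega(k)s\br z .
\]
Also $\E|Bv|_\Pi^2\lesssim s^2$ and $|\E\,d(z+\xi,v)|\lesssim s\br z$. The claim follows since $s\le b\bar s$.

Claim (ii): If $s>1$, then $\tilde v=0$ and $\bar s=1$. Dropping the nonnegative terms in \eqref{eq:R0} gives $\cR(z,v)\gtrsim-\br z^2-s\br z\gtrsim-\cE_k(z,s)$, as required.

Let $s\le1$. Then $\mu\coloneqq\E\,\Gamma(z+\xi,v)\lesssim\br z^2$. So we can fix $b_0\ge1$, independently of $z$ and $v$, such that
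\[
\tfrac12b_0^2(\br z+|w|)^2\ge2\mu+2q(z+w)\qquad\text{for all }w .
\]
Note that $\Gamma(x,v)\ge|Kx+v|^2_{R^c}\ge\frac12|v|^2_{R^c}-q(x)$. On the event $\{\tilde v\ne v\}$ we therefore have
\[
\Gamma(z+\xi,v)-\mu\ge\mu+q(z+\xi)\ge|\Gamma(z+\xi,0)-\mu| .
\]
Consequently,
\[
\Var\Gamma(z+\xi,v)\ge\E\big(\Gamma(z+\xi,\tilde v)-\mu\big)^2\ge\Var\Gamma(z+\xi,\tilde v).
\]
On the same event, $|a(z,\xi)|\lesssim\br z+|\xi|\lesssim|v|$. So replacing $v$ by $\tilde v$ changes the last term of \eqref{eq:R0} by $O(s^2)$. Thus $\cR(z,v)-\cR(z,\tilde v)\gtrsim-s^2$. Now apply (i) to $\tilde v$ with $b=b_0$, and use that $\cE_k(z,s)$ is nondecreasing in $s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
For $j\ge1$, let $\omega_Y(j)=\|\br Y^2\one\{\br Y>j\}\|_2$. It tends to zero as $j\to\infty$, since $Y\in\Lp^4$. We have
\[
\bar s^2\br Z^2\le2|Z-Y'|^2+2j^2s^2+2s\br{Y'}^2\one\{\br{Y'}>j\}
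\]
and $\E[\bar s\br Z]\le\|s\|_2\|\br Z\|_2$. Hence, with a constant that may depend on $b$,
\[
\E\,\cE_k(Z,s)\lesssim kj^2\eps+\big(k\,\omega_Y(j)+\omega(k)\big)\sqrt\eps .
\]
Divide by $\sqrt\eps$ and let $\eps\to0$, then $j\to\infty$, then $k\to\infty$. This shows that the infimum of the right side over $k,j\ge1$ is $o(\sqrt\eps)$. For each $\eps$, choose $(k,j)$ attaining it within a factor of two.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loop}]
Run the closed-loop recursion from the value zero at time $t-j$ up to time $t$. The results for $j$ and $j-1$ differ by at most a constant times $\rho^j\br{\xi_{t-j}}$. They therefore converge, almost surely and in $\Lp^4$, to a stationary solution $\bar Z_t$ with the stated bound. Since $\bar Z_0-Y_0=\sum_{i\ge1}F^{i-1}B\bar V_{-i}$, we get $\|\bar Z-Y\|_j\lesssim\|\bar V\|_j$ for $j=2,4$.

By contraction, $\|Z_t-\bar Z_t\|_4+\|V_t-\bar V_t\|_4=O(\rho^t)$. The formula for $J$ now follows from \eqref{eq:cost}. Define $\bar C_t$, $\bar S_T$ and $\bar N_T$ from the stationary solution. Since $g$ is quadratic, $\|C_t-\bar C_t\|_2=O(\rho^t)$, and so $\sum_t\E|C_t^2-\bar C_t^2|<\infty$. Hence $S_T-\bar S_T$ is bounded in $\Lp^2$, and $N_T-\bar N_T$ converges almost surely and in $\Lp^1$.

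The stationary solution is a shift-invariant function of an i.i.d.\ sequence, so it is ergodic. Birkhoff's theorem gives $\gamma_N^2=\gamma_C^2=\E\bar C_0^2$. Taking expectations in \eqref{eq:risk} identifies this value as $\beta_0+\E\,\cR(\bar Z,v(\bar Z,\cdot))$. Finally, for stationary ergodic square-integrable martingale differences, $\bar S_T/\sqrt T$ converges in law to $\mathcal N(0,\E\bar C_0^2)$ \cite{billingsley}. The same therefore holds for $S_T/\sqrt T$.
\end{proof}

\end{document}
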